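\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathrm E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\allowdisplaybreaks

\title{Page's Sequential Procedure under Arbitrary Errors:\\ Finite-Sample Level and Optimal Delay\\ in Time Series Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cumulative sum procedures for monitoring a time series regression usually hold their level only asymptotically, and only if the errors are weakly dependent and of stable variance. We construct an open-end procedure for changes in the slopes whose false alarm probability is at most $\alpha$ whenever the regressors are stationary and independent of the errors. The errors may be any sequence, and no training sample is used. This guarantee costs nothing to first order. For a large class of models, including ARMA--GARCH errors with unknown law, a change at time $k$ is detected with delay at most $(1+o_P(1))\log k/I$, where $I$ is the Kullback--Leibler rate that limits an observer who knows the model. For independent data and levels $\alpha=k^{-a}$, $0\le a<1$, we also find the exact price of the guarantee. The optimal delay is $\max\{\log(k/\alpha)/I,\ \log(1/\alpha)/J,\ \log(1/\alpha)/M\}$ to first order. Here $J$ is the information in the residuals alone, $M$ is the mutual information of residuals and regressors, and $I=J+M$.

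\medskip\noindent\emph{Abbreviated Title:} Page's procedure under arbitrary errors
\end{abstract}

\section{Introduction}\label{sec1}

A user of a regression model, such as a factor model for asset returns, needs to learn quickly when its coefficients have changed. The errors of such a model are serially dependent in unknown ways, and their volatility may shift while the coefficients stay put. A monitoring procedure should not mistake this for a change in the coefficients. It should also react to changes in any direction, and remain fast when they come late.

Monitoring with a bound on the probability of ever raising a false alarm goes back to \citet{CSW}, \citet{HHKS} and \citet{AHHK}. The starting point of this work is \citet{F}, who brought the detector of \citet{Page} into this framework to reduce the dependence of the delay on the time of change. To detect changes that leave the mean of the residuals unaltered, called orthogonal changes, he also applied it to squared residuals. Three difficulties remain. The boundary grows linearly in time, so late changes are still found slowly. The level is asymptotic and suffers from the estimation of a long-run variance. Finally, the squared residuals cannot tell an orthogonal change from a change in the error variance, an ambiguity that arises for one of the two portfolios in his data example.

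Much has since been done on the first difficulty; see \citet{GKD}, \citet{OB} and the survey of \citet{AK}. For a change in the mean at time $k$, \citet{Yu} obtain delays of order $\log k$ for independent sub-Gaussian data. \citet{BK} do so for weakly dependent data with an asymptotic level. In nonparametric regression, \citet{BKL} obtain order $\log k$ under independence and $(\log k)^2$ under dependence. Finite-sample levels together with the sharp Kullback--Leibler constant were obtained for independent data with unknown laws by \citet{SR}, who also treat two-state Markov chains, and by \citet{BR}. \citet{LT} allow a nuisance change between specified distributions. In all these works the false alarm guarantee rests on a stochastic model for the noise or on a weak dependence condition.

We show that the three difficulties can be removed together. For the level we keep only two of Fremdt's assumptions: the regressors are stationary, and they are independent of the errors. Under these alone our procedure has finite-sample level $\alpha$ over an infinite horizon (Theorem~\ref{T1}). If the data follow a regular time series model, the same procedure is to first order as fast as the best rule that knows this model and the size of the change (Theorems~\ref{T2} and~\ref{T3}). A cost appears only at polynomially small levels, and for independent data we determine it exactly (Theorem~\ref{T4}). It involves the information carried by the residuals alone. For Gaussian orthogonal changes this is the information used by Page's detector for squared residuals. To our knowledge these results are new.

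Several ingredients are borrowed. \citet{Harris} and \citet{YS} use time shifts to test, at a fixed sample size, the independence of two series of which one is stationary. Lemma~\ref{L1} is a simple case of the mass-transport principle \citep{BLPS}, and its second part is close to the recurrence lemma of \citet{Kac}. Running Page's recursion over all alignments of two sequences is familiar from sequence comparison \citep{KA}. Stopping once every no-change parameter has been rejected is used by \citet{ShR} and \citet{SR}. Residual sums weighted by the regressors appear in \citet{HK}, and mutual information appears as an optimal testing rate in \citet{GHL}. Theorem~\ref{T3} follows the change-of-measure argument of \citet{Lai}.

Section~\ref{sec2} states the model and the assumptions. Section~\ref{sec3} defines the procedure and gives the results, Section~\ref{sec4} discusses examples and limitations, and Section~\ref{sec5} contains the proofs.

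\section{Model description and assumptions}\label{sec2}

We observe pairs $(x_i,y_i)$ with
\begin{equation}\label{model}
y_i=x_i^T\beta_i+e_i,\qquad 1\le i<\infty .
\end{equation}
The vector $x_i\in\R^p$ holds the non-constant regressors, and the intercept is part of $e_i$. The hypotheses are
\begin{align*}
H_0:&\quad \beta_i=\beta_0\text{ for all }i,\\
H_A:&\quad \beta_i=\beta_0\text{ for }i\le k,\qquad \beta_i=\beta_0+\Delta\text{ for }i>k,
\end{align*}
with $\beta_0$, $\Delta\neq0$ and $k$ unknown. The assumptions for the level are:
\begin{itemize}
\item[\bf(A.1)] $\{x_i\}$ is strictly stationary.
\item[\bf(A.2)] The sequences $\{x_i\}$ and $\{e_i\}$ are independent.
\end{itemize}
The errors may thus have trends, breaks in level or variance, unit roots or infinite means, and they may be deterministic. A stopping time $\tau$ of the observations is called \emph{universally valid at level $\alpha$} if $P(\tau<\infty)\le\alpha$ under $H_0$, for every $\beta_0$ and every law satisfying (A.1) and (A.2).

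The remaining assumptions concern only the delay, and the procedure does not depend on them. Stationary sequences are extended to $i\in\mathbb Z$. Let $\B_q$ be the separable Banach space of sequences $z=(z_0,z_1,\dots)$ in $\R^q$ with
\[
\|z\|=\sum_{l\ge0}(l+1)^{-2}|z_l|<\infty .
\]
The past of an integrable stationary sequence lies in this space almost surely.
\begin{itemize}
\item[\bf(B.1)] $\{x_i\}$ is strictly stationary, $\E|x_0|^\nu<\infty$ for some $\nu>2$, $\Sigma=\mathrm{Cov}(x_0)$ is positive definite, and for some $0<\kappa<1/2$
\[
\sup_\lambda\Big|\sum_{j=1}^n(x_j-\E x_0)\exp(\mathrm ij\lambda)\Big|=O_P(n^{1-\kappa}).
\]
\item[\bf(B.2)] $e_i=\eps_i$ for $i\le k$ and $e_i=\eps_i^*$ for $i>k$. The sequences $\{\eps_i\}$ and $\{\eps_i^*\}$ are each strictly stationary with finite variance and bounded spectral density. They are jointly independent of $\{x_i\}$, and $\{(x_i,\eps_i^*)\}$ is ergodic.
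\item[\bf(B.3)] The conditional law of $\eps_0$ given $(\eps_{-1},\eps_{-2},\dots)=z$ has a version $K(\cdot\mid z)$ that is weakly continuous in $z\in\B_1$.
\end{itemize}
We write $P_k$ for the law of the data when the change is at $k$.

The last condition in (B.1) holds with $\kappa=1/2-1/\nu$ if the $\nu$th moment of the sum is $O(n^{\nu/2})$ uniformly in $\lambda$. This follows from Nikolskii's inequality $\sup|T|^\nu\le Cn\int|T|^\nu$ for trigonometric polynomials of degree $n$. By Burkholder's inequality, it therefore covers stationary martingale differences with $\nu$ moments, such as GARCH sequences, and their absolutely summable linear filters. Condition (B.3) holds for i.i.d.\ errors with any law and for Feller Markov errors of finite order. It also holds for invertible ARMA--GARCH errors with any innovation law, because their conditional mean and standard deviation are Lipschitz functions on $\B_1$.

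After the change, the residuals at $\beta_0$ equal $\zeta_i=x_i^T\Delta+\eps_i^*$. With $\KL$ denoting Kullback--Leibler divergence, the information rate of the change is
\begin{equation}\label{I}
I=\E\,\KL\Big(\mathcal L\big(\zeta_0\mid (x_j)_{j\le0},(\zeta_j)_{j<0}\big)\,\Big\|\,K(\cdot\mid\zeta_{-1},\zeta_{-2},\dots)\Big)\in[0,\infty].
\end{equation}
For Theorems~\ref{T3} and~\ref{T4} we use one of two more specific settings.
\begin{itemize}
\item[\bf(B.4)] $\eps_i^*=\mu_*+\sigma_*\eps_i$ with constants $\mu_*\in\R$ and $\sigma_*>0$. The kernel $K$ has a positive, jointly continuous density $f$ with $|\log f(r\mid z)|\le C(1+r^2+\|z\|^2)$.
\item[\bf(B.5)] The $x_i$ are i.i.d., the pairs $(\eps_i,\eps_i^*)$ are i.i.d., all their moments are finite, and $I<\infty$.
\end{itemize}
The density condition in (B.4) is met by the ARMA--GARCH errors above if the innovations are normal or Student.

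\section{Sequential testing procedures and asymptotic results}\label{sec3}

Put
\[
w(j)=\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)}\quad(j\ge1),\qquad w(0)=0 .
\]
Then $w$ decreases on $[1,\infty)$, $\sum_{j\ge1}w(j)=1$ and $w(j)\asymp1/(j\log^2(j+1))$. For a candidate value $b\in\R^p$ let $r_i(b)=y_i-x_i^Tb$. For $s,t\ge d$ let
\[
\Gamma_d(s,t;b)=\frac1d\sum_{i=0}^{d-1}(x_{t-i}-\bar x_{t,d})\,r_{s-i}(b),\qquad \bar x_{t,d}=\frac1d\sum_{i=0}^{d-1}x_{t-i}.
\]
This is the sample covariance of the regressors ending at time $t$ and the residuals ending at time $s$.

The construction rests on a guessing game. Show a player the regressors read backwards from some time $t$, together with the whole error sequence, and ask for $t$. Under (A.1) and (A.2), what the player sees has the same law for every $t$. Hence the expected number of correct guesses, summed over all $t$, is at most one. After a change in the slopes the residuals carry an imprint of the regressors, and a player who is shown the residuals is right many times in a row.

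We use three types of detectors. Their score functions come from the following countable class. For a Polish space $\mathcal S$ with a fixed countable dense subset, $\Phi(\mathcal S)$ consists of the finite maxima of functions
\begin{equation}\label{tent}
z\mapsto\max\{q_1,\ q_2-l\operatorname{dist}(z,z')\},
\end{equation}
where $q_1,q_2$ are rational, $l\in\mathbb N$ and $z'$ is in the dense subset. All these functions are bounded and Lipschitz.

The first detector rules out values of $b$ that are far from $\beta_0$. With $\mathcal T_j=\{2\cdot2^j+1,\dots,3\cdot2^j\}$, it is
\[
D^{(1)}(T;b)=\sum_{j\ge1:\ 3\cdot2^j\le T}w(j)\sum_{t\in\mathcal T_j}w\Big(\#\big\{s\in\mathcal T_j:|\Gamma_{2^j}(s,t;b)|\ge|\Gamma_{2^j}(t,t;b)|\big\}\Big).
\]

The second detector is the main one. For $h\ge0$ let
\[
\xi_{i,h}(b)=\big((x_{i+h},r_i(b)),\dots,(x_{1+h},r_1(b)),0,0,\dots\big)\in\B_{p+1}
\]
be the observed past at time $i$ with the regressors advanced by $h$ steps. For $\varphi\in\Phi(\B_{p+1})$, rational $\delta\in(0,1)$ and $1\le s\le t$, put $d(s)=\lceil\delta\log(s+1)\rceil$ and
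\begin{align*}
S_\varphi(s,t;b)&=\max_{0\le j\le s}\ \sum_{s-j<i\le s}\varphi\big(\xi_{i,t-s}(b)\big),\\
A(s,t;b)&=\ind\big\{S_\varphi(s,t;b)\ge-\log w(s),\ |\Gamma_{d(s)}(s,t;b)|\ge\delta\big\},\\
D^{(2)}_{\varphi,\delta}(T;b)&=\sum_{t\le T}A(t,t;b)\,w\Big(\sum_{s\le t}A(s,t;b)\Big).
\end{align*}
Here $S_\varphi(t,t;b)$ is Page's statistic for the score $\varphi$. A boundary crossing at time $t$ is discounted according to the number of crossings that the current regressors produce against earlier residuals.

The third detector is needed only for very small levels. For $\psi\in\Phi(\R)$, $\chi\in\Phi(\R^{p+1})$, rational $u,v\in(0,1)$ and $0\le h\le H_t=\lfloor t/2\rfloor$, put
\begin{align*}
B(t;b)&=\ind\Big\{\max_{0\le j\le t}\sum_{t-j<i\le t}\psi(r_i(b))\ge u\log t\Big\},\\
L(t,h;b)&=\ind\Big\{\max_{0\le j\le H_t}\sum_{t-j<i\le t}\chi(x_{i-h},r_i(b))\ge v\log t\Big\},\\
D^{(3)}_{\psi,\chi,u,v}(T;b)&=\sum_{t\le T}B(t;b)\,w\Big(\sum_{s\le t}B(s;b)\Big)\,(H_t+1)\,L(t,0;b)\,w\Big(\sum_{h=0}^{H_t}L(t,h;b)\Big).
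\end{align*}
A Page statistic of the residuals alone selects the times at which to look. At those times the actual regressors are compared with their lags.

Enumerate these countably many detectors as $D_1,D_2,\dots$ and define, for $0<\alpha<1$,
\begin{equation}\label{tau}
D(T;b)=\sum_{l\le T}w(l)D_l(T;b),\qquad
\tau_\alpha=\inf\Big\{T\ge1:\ \inf_{b\in\R^p}D(T;b)\ge1/\alpha\Big\}.
\end{equation}
Since $D$ is nondecreasing in $T$, the event $\{\tau_\alpha>T\}$ is a projection of a Borel set and so is universally measurable.

\begin{theorem}\label{T1}
The stopping time $\tau_\alpha$ is universally valid at level $\alpha$. Under $H_A$, (A.1) and (A.2) we have $P(\tau_\alpha\le k)\le\alpha$.
\end{theorem}

The next theorem is the main result on the delay.

\begin{theorem}\label{T2}
Assume (B.1)--(B.3) and fix $\alpha\in(0,1)$.
\begin{enumerate}[a)]
\item If $\Delta\ne0$ is fixed and $0<I\le\infty$, then for every $c>1/I$
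\[
\lim_{k\to\infty}P_k(\tau_\alpha\le k+c\log k)=1 .
\]
\item If $\Delta=\Delta_k$ with $|\Delta_k|\ge k^{-\gamma_0}$ for some $0<\gamma_0<1/2$, then $P_k(\tau_\alpha\le6k)\to1$.
\end{enumerate}
\end{theorem}

The constant $1/I$ cannot be improved, even with full knowledge of the model. Since a rule can be tuned to any single change time, the lower bound is an average over change times.

\begin{theorem}\label{T3}
Assume (B.1)--(B.3) and either (B.4) or (B.5). Let $\tau$ be any stopping time, possibly depending on $n$, $\beta_0$, $\Delta$ and the laws of all the processes. Then $I<\infty$, and for every $0<c<1/I$
\begin{equation}\label{avg}
\lim_{n\to\infty}\frac1n\sum_{k=n+1}^{2n}P_k(k<\tau\le k+c\log n)=0 .
\end{equation}
\end{theorem}

At a fixed level, universal validity is therefore free to first order. To see where this ends, we let the level decrease with the time scale. Under (B.5) let $\Pi$, $F$, $G$ and $Q$ be the laws of $x_0$, $\eps_0$, $\zeta_0$ and $(x_0,\zeta_0)$. The chain rule gives
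\[
I=\KL(Q\,\|\,\Pi\otimes F)=J+M,\qquad J=\KL(G\,\|\,F),\qquad M=\KL(Q\,\|\,\Pi\otimes G).
\]
We have $M>0$ because $\mathrm{Cov}(x_0,\zeta_0)=\Sigma\Delta\ne0$. We have $J>0$ unless the error law changes so as to mask the change exactly.

\begin{theorem}\label{T4}
Assume (B.1), (B.2), (B.5) and $J>0$. Let $\alpha_n=n^{-a+o(1)}\in(0,1)$ with $0\le a<1$, and put
\[
c(a)=\max\Big\{\frac{1+a}{I},\ \frac aJ,\ \frac aM\Big\}.
\]
\begin{enumerate}[a)]
\item If $c>c(a)$, then $\min_{n<k\le2n}P_k(k<\tau_{\alpha_n}\le k+c\log n)\ge1-\alpha_n-o(1)$.
\item If $0<c<c(a)$, then \eqref{avg} holds for every sequence of stopping times that are universally valid at the levels $\alpha_n$. They may depend on $\beta_0$, $\Delta$ and all the laws.
\item Every stopping time that is universally valid at level $\alpha$ satisfies $\tau\ge1/\alpha$. Hence no logarithmic delay is possible for exponents $a>1$.
\end{enumerate}
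\end{theorem}

The first term of $c(a)$ is the bound for an observer who knows the model. It is the largest term, so that universal validity is free, if and only if $a\le\min(J,M)/\max(J,M)$.

\section{Examples and discussion}\label{sec4}

\subsection{Normal errors}
Let $\eps_i$ be i.i.d.\ $N(0,\sigma^2)$ and $\eps_i^*=\mu_*+\sigma_*\eps_i$. For any ergodic regressors satisfying (B.1),
\[
I=\frac{\E(x_0^T\Delta+\mu_*)^2}{2\sigma^2}+\frac{\sigma_*^2-1-\log\sigma_*^2}{2}.
\]
A change in variance alone belongs to $H_0$ and raises an alarm with probability at most $\alpha$. If it accompanies a change in the slopes, however small, its full information shortens the delay. If instead $\eps_i^*=\eps_i=\sum_{j\le q}a_j\eps_{i-j}+\eta_i$ with $N(0,\sigma^2)$ innovations, then
\[
I=\frac1{2\sigma^2}\,\E\Big[\Delta^T\Big(x_0-\sum_{j\le q}a_jx_{-j}\Big)\Big]^2 .
\]
This is the information of generalized least squares. It is attained without knowledge of $q$ or the $a_j$.

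\subsection{Orthogonal changes and squared residuals}
Let regressors and errors be i.i.d.\ normal, with $\sigma_*=1$ and $\mu_*=-\Delta^T\E x_0$. This is an orthogonal change in the sense of \citet{F}. With $\rho=\Delta^T\Sigma\Delta/\sigma^2$,
\[
I=\frac\rho2,\qquad M=\frac{\log(1+\rho)}2,\qquad J=\frac{\rho-\log(1+\rho)}2 .
\]
Here $\log(dG/dF)$ is an affine function of the squared residual, so $J$ is the information used by Page's detector for squared residuals. Fremdt's simulated orthogonal change has slope change $0.8$, unit regressor variance and $\sigma^2=0.5$. For normal regressors these values give $I=0.64$, $M\approx0.412$ and $J\approx0.228$. Universal validity is then free down to levels of about $k^{-0.55}$. For smaller levels $k^{-a}$ with $a<1$, the optimal delay is $\log(1/\alpha)/J$ and is governed by the squared residuals alone.

\subsection{Limitations}
A change in the intercept alone belongs to $H_0$, so no universally valid rule can detect it with probability above $\alpha$. As in \citet{F}, assumption (A.2) excludes lagged responses as regressors. The delay results are first-order limits for each fixed model. The mixture in \eqref{tau} shows what is attainable, but we make no claim about its speed in small samples or about the cost of the minimization over $b$. Theorem~\ref{T1} holds for any measurable scores, so a user may keep only a few detectors suggested by a working model.

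\section{Proofs}\label{sec5}

We write w.h.p.\ for ``with probability tending to one''. When a statement depends on $t$, the convergence of its probability is uniform over the stated range of $t$, and likewise for $O_P$ and $o_P$ terms. By Markov's inequality,
\begin{equation}\label{half}
\text{if each of a finite family of events holds w.h.p., then w.h.p.\ at least half of them hold.}
\end{equation}
The letter $C$ denotes constants that may change from line to line.

\subsection{Proof of Theorem \ref{T1}}

Let $X_t=(x_t,x_{t-1},\dots)$ and $e=(e_1,e_2,\dots)$.

\begin{lemma}\label{L1}
a) Assume (A.1) and (A.2). If $W_1,W_2,\dots$ are nonnegative measurable functions with $\sum_sW_s\le1$ everywhere, then $\E\sum_tW_t(X_t,e)\le1$.

b) If $\{L_h\}$ is a stationary $0$--$1$ sequence, then $(H+1)\,\E[L_0\,w(L_0+\dots+L_H)]\le1$ for every $H\ge0$.
\end{lemma}

\begin{proof}
a) The pair $(X_t,e)$ has the law of $(X_0,e)$, so the expectation equals $\E\sum_tW_t(X_0,e)$.

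b) By stationarity and the monotonicity of $w$, the left side equals
\[
\E\sum_{h=0}^HL_h\,w(L_h+\dots+L_{h+H})\le\E\sum_{h=0}^HL_h\,w(L_h+\dots+L_H).
\]
The nonzero terms of the last sum are values of $w$ at distinct positive integers.
\end{proof}

Under $H_0$ we have $r_i(\beta_0)=e_i$. We show that $\E D_l(\infty;\beta_0)\le1$ for each detector.

For $D^{(1)}$ and $s\in\mathcal T_j$, write $|\Gamma_{2^j}(s,t;\beta_0)|=g_s(X_t,e)$, where the function $g_s$ does not depend on $t$. Put $W_s=w(j)\,w(\#\{s'\in\mathcal T_j:g_{s'}\ge g_s\})$, and $W_s=0$ outside the disjoint blocks $\mathcal T_j$. For the $i$th largest value in a block the count is at least $i$. Hence $\sum_sW_s\le1$, and Lemma~\ref{L1}a) applies.

For $D^{(2)}$, the indicator $A(s,t;\beta_0)$ is a function $a_s$ of $(x_t,\dots,x_{t-s+1})$ and $(e_1,\dots,e_s)$, and this function does not depend on $t$. Apply Lemma~\ref{L1}a) with $W_s=a_s\,w(a_1+\dots+a_s)$.

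For $D^{(3)}$, condition on $e$. The factors $B(t;\beta_0)\,w(\sum_{s\le t}B(s;\beta_0))$ are then constants with sum at most one. For each $t$ the sequence $h\mapsto L(t,h;\beta_0)$, defined for all $h\in\mathbb Z$ by the same formula, is stationary. Apply Lemma~\ref{L1}b).

Thus $\E D(\infty;\beta_0)\le1$. Since $\tau_\alpha<\infty$ implies $D(\infty;\beta_0)\ge1/\alpha$, Markov's inequality gives the first claim. The second follows because the first $k$ observations under $H_A$ are those of a null model.\qed

\subsection{Proof of Theorem \ref{T2}}

For a real sequence $a$, let $\Gamma_d(s,t)[a]$ denote $\Gamma_d(s,t;b)$ with $r_i(b)$ replaced by $a_i$. As a function of $s$ this is a convolution, so Parseval's identity gives
\begin{equation}\label{pars}
\sum_{s_1<s\le s_2}\big|\Gamma_d(s,t)[a]\big|^2\le\Omega_d(t)^2\sum_{s_1-d<i\le s_2}a_i^2,
\end{equation}
where $\Omega_d(t)=d^{-1}\sup_\lambda|\sum_{j=0}^{d-1}(x_{t-j}-\bar x_{t,d})\exp(\mathrm ij\lambda)|$. Centering at $\bar x_{t,d}$ instead of $\E x_0$ at most doubles the supremum. Hence $\Omega_d(t)=O_P(d^{-\kappa})$ by (B.1).

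\begin{lemma}\label{L2}
Assume (B.1) and (B.2). Let $0<\gamma<1/2$ and $n=2^j$. Suppose that $y_i=x_i^T\beta+\eps_i$ for all $n<i\le3n$, or that the same holds with $\eps^*$ in place of $\eps$. Then there is $c_1>0$ such that w.h.p.\ as $j\to\infty$, uniformly in $\beta$,
\[
\inf_{|b-\beta|\ge n^{-\gamma}}D^{(1)}(3n;b)\ge n^{c_1}.
\]
Under (B.5) this holds for every $c_1<1$.
\end{lemma}

\begin{proof}
For $s,t\in\mathcal T_j$ we have $\Gamma_n(s,t;b)=V(s,t)(\beta-b)+Z(s,t)$, where
\[
V(s,t)=\frac1n\sum_{i=0}^{n-1}(x_{t-i}-\bar x_{t,n})x_{s-i}^T,\qquad Z(s,t)=\Gamma_n(s,t)[\eps].
\]
The weights in $Z$ sum to zero and the spectral density is bounded. Conditioning on the regressors therefore gives $\E|Z(s,t)|^2\le C/n$.

Let $5\ell$ be the smallest eigenvalue of $\Sigma$. Call $s$ \emph{exceptional for $t$} if $\|V(s,t)\|>\ell$ in operator norm or $|Z(s,t)|>\ell n^{-\gamma}$. By the ergodic theorem and Chebyshev's inequality, w.h.p.\ $\|V(t,t)-\Sigma\|\le\ell$ and $|Z(t,t)|\le\ell n^{-\gamma}$. On this event, for all $b$ with $|b-\beta|\ge n^{-\gamma}$ and all non-exceptional $s$,
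\[
|\Gamma_n(t,t;b)|\ge3\ell|b-\beta|>2\ell|b-\beta|\ge|\Gamma_n(s,t;b)| .
\]
So the count belonging to $t$ in $D^{(1)}$ is at most the number $N_t$ of exceptional $s$, for all these $b$ at once.

Apply \eqref{pars} to each column of $V$, and Chebyshev's inequality to $Z$. This gives $N_t=O_P(n^{1-2\kappa}+n^{2\gamma})$. Fix $0<c_1<c_2<\min(2\kappa,1-2\gamma)$. By \eqref{half}, the infimum is w.h.p.\ at least $w(j)(n/2)\,w(n^{1-c_2})$, which exceeds $n^{c_1}$ for large $n$.

Now assume (B.5), let $\mu=\E x_0$ and let $s\ne t$. Then
\[
V(s,t)=\frac1n\sum_{i=0}^{n-1}(x_{t-i}-\mu)(x_{s-i}-\mu)^T-(\bar x_{t,n}-\mu)(\bar x_{s,n}-\mu)^T .
\]
Taken in increasing time order, the summands are martingale differences. The same kind of decomposition holds for $Z$. By Burkholder's inequality, the $q$th moments of $\|V(s,t)\|$ and $|Z(s,t)|$ are $O(n^{-q/2})$ for every $q\ge2$. A union bound with $q$ large shows that w.h.p.\ no $s\neq t$ is exceptional. The lower bound becomes $w(j)(n/2)w(1)$.
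\end{proof}

\begin{lemma}\label{L3}
Let $\mathcal S=\mathcal S_1\times\mathcal S_2$ be a product of Polish spaces. Let $Q$ be a law on $\mathcal S$ with first marginal $Q_1$, and let $K$ be a weakly continuous kernel from $\mathcal S_1$ to $\mathcal S_2$. If $I'<\KL(Q\,\|\,Q_1\otimes K)$, there are $\varphi\in\Phi(\mathcal S)$ and $\theta>0$ with
\[
\sup_{z_1}\int\exp\{\varphi(z_1,z_2)+4\theta\}\,K(dz_2\mid z_1)\le1,\qquad\int\varphi\,dQ-\theta>I'.
\]
\end{lemma}

\begin{proof}
The Donsker--Varadhan formula states that $\KL(Q\|Q')=\sup_g\{\int g\,dQ-\log\int\exp(g)\,dQ'\}$, where $g$ runs over the bounded continuous functions \citep[Lemma 1.4.3]{DE}. For $Q'=Q_1\otimes K$, choose $g$ and $\theta>0$ so that the expression in braces exceeds $I'+6\theta$. Put
\[
\tilde g(z_1,z_2)=g(z_1,z_2)-\log\int\exp\{g(z_1,z_2')\}K(dz_2'\mid z_1)-4\theta .
\]
This function is bounded and continuous, and every $\varphi\le\tilde g$ satisfies the first inequality. By Jensen's inequality, $\int\tilde g\,dQ>I'+2\theta$.

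It remains to approximate $\tilde g$ from below. Fix a point $z$ and $\eta>0$. Choose $\varrho>0$ such that $\tilde g>\tilde g(z)-\eta$ within distance $2\varrho$ of $z$. In \eqref{tent} take $q_1\le\inf\tilde g$ and $q_2\in(\tilde g(z)-2\eta,\tilde g(z)-\eta)$. Then take $l$ with $q_2-l\varrho\le q_1$, and $z'$ within $\min(\varrho,\eta/l)$ of $z$. The resulting function is at most $\tilde g$ everywhere and at least $\tilde g(z)-3\eta$ at $z$. Since $\Phi(\mathcal S)$ is countable and closed under finite maxima, it contains a sequence increasing pointwise to $\tilde g$. Monotone convergence completes the proof.
\end{proof}

\subsubsection*{Proof of part a)}

\emph{Reduction to $b$ near $\beta_0$.} Fix $1/\nu<\gamma<1/2$. Let $n_k$ be the largest power of two with $3n_k\le k$, and put
\[
\mathcal N_k=\{b:|b-\beta_0|<n_k^{-\gamma}\},\qquad\mathcal E_k=\Big\{\max_{1\le i\le2k}|x_i|\le k^{1/\nu}\Big\}.
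\]
By Lemma~\ref{L2}, $\inf_{b\notin\mathcal N_k}D(k;b)\to\infty$ in probability. The event $\mathcal E_k$ holds w.h.p., because $kP(|x_0|^\nu>k)\to0$. On $\mathcal E_k$,
\begin{equation}\label{close}
\sup_{b\in\mathcal N_k}\max_{1\le i\le2k}|r_i(b)-r_i(\beta_0)|\le k^{1/\nu}n_k^{-\gamma}\to0 .
\end{equation}
Each detector enters $D$ with a fixed positive weight. It therefore suffices to find one pair $(\varphi,\delta)$ for which
\begin{equation}\label{goal}
\inf_{b\in\mathcal N_k}D^{(2)}_{\varphi,\delta}\big(k+\lfloor c\log k\rfloor;b\big)\to\infty\quad\text{in probability.}
\end{equation}

\emph{Choice of the score.} Fix $1/I<c_0<c$ and define the infinite pasts
\[
\xi_i^h=\big((x_{i+h-l},\eps_{i-l})\big)_{l\ge0},\qquad\xi_i^*=\big((x_{i-l},\zeta_{i-l})\big)_{l\ge0}.
\]
Apply Lemma~\ref{L3} to the law of $\xi_0^*$, with $\mathcal S_2$ the coordinate of $\zeta_0$ and with the kernel from (B.3). By the chain rule the divergence in that lemma equals $I$. As $\eps$ is independent of the regressors, we obtain $\varphi$ and $\theta$ such that, for all $i$ and $h$,
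\begin{equation}\label{score}
\E\big[\exp\{\varphi(\xi_i^h)+4\theta\}\,\big|\,(x_j)_{j\in\mathbb Z},(\eps_j)_{j<i}\big]\le1,\qquad c_0\big(\E\varphi(\xi_0^*)-\theta\big)>1 .
\end{equation}
Take a rational $0<\delta<\min(1,c_0,|\Sigma\Delta|)$, and let $C_\varphi$ be a Lipschitz constant of $\varphi$. By \eqref{close}, on $\mathcal E_k$ and for large $k$,
\begin{equation}\label{pert}
|\varphi(\xi_{i,h}(b))-\varphi(\xi_{i,h}(\beta_0))|\le\theta\qquad(b\in\mathcal N_k,\ i\le2k,\ h\ge0).
\end{equation}
From now on $k+c_0\log k\le t\le k+c\log k$.

\emph{Step 1: crossings against residuals from before the change.} Let $s\le k$, $h=t-s$ and $i_0=\lceil s^{2/3}\rceil$. For $i_0\le i\le s$,
\[
\|\xi_{i,h}(\beta_0)-\xi_i^h\|\le R_{s,h}:=\sum_{l\ge0}(i_0+l+1)^{-2}|(x_{h-l},\eps_{-l})| .
\]
By Minkowski's inequality $\E R_{s,h}^2\le Cs^{-4/3}$, so $P(C_\varphi R_{s,h}>\theta)\le Cs^{-4/3}$. Choose $s_0$ such that $2i_0\sup|\varphi|\le\theta(s-i_0)$ for all $s\ge s_0$. For such $s$, on $\mathcal E_k\cap\{C_\varphi R_{s,h}\le\theta\}$,
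\[
\sum_{s-j<i\le s}\varphi(\xi_{i,h}(b))\le\sum_{s-j<i\le s}\big(\varphi(\xi_i^h)+3\theta\big)\qquad(1\le j\le s,\ b\in\mathcal N_k).
\]
One $\theta$ comes from \eqref{pert} and one from $R_{s,h}$. The third absorbs the terms with $i<i_0$, which occur only if $j>s-i_0$.

By \eqref{score} and Markov's inequality, the right side reaches $-\log w(s)$ with probability at most $w(s)\exp(-\theta j)$. Sum over $j\ge1$. It follows that, on $\mathcal E_k$, the count $\sum_{s\le k}\sup_{b\in\mathcal N_k}A(s,t;b)$ is bounded by a random variable with mean at most
\[
s_0+C\sum_{s\ge1}\big(s^{-4/3}+w(s)\big)<\infty .
\]

\emph{Step 2: crossings against residuals from after the change.} For $k<s\le t$ the length $d(s)$ takes at most two values $d$, both asymptotic to $\delta\log k$. For $b\in\mathcal N_k$ we have $|r_i(b)|\le|e_i|+(|\Delta|+1)|x_i|$. For each of the two values, \eqref{pars} gives
\[
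\sup_{b\in\mathcal N_k}\#\{k<s\le t:|\Gamma_d(s,t;b)|\ge\delta\}\le\delta^{-2}\Omega_d(t)^2\,O_P(\log k)=O_P\big((\log k)^{1-2\kappa}\big).
\]
Together with Step 1 this shows that w.h.p.
\begin{equation}\label{count}
\sup_{b\in\mathcal N_k}\sum_{s\le t}A(s,t;b)\le(\log k)^{1-\kappa}.
\end{equation}

\emph{Step 3: the true alignment crosses.} For $i>k$ the sequences $\xi_{i,0}(\beta_0)$ and $\xi_i^*$ agree in their first $i-k$ coordinates, so their expected distance is at most $C/(i-k)$. By \eqref{pert} and the ergodic theorem,
\[
\inf_{b\in\mathcal N_k}S_\varphi(t,t;b)\ge(t-k)\big(\E\varphi(\xi_0^*)-\theta-o_P(1)\big).
\]
By \eqref{score} this exceeds $-\log w(t)=(1+o(1))\log k$ w.h.p. Since $\delta<c_0$, the window of $\Gamma_{d(t)}(t,t;b)$ lies after the change for large $k$. Hence $\Gamma_{d(t)}(t,t;b)\to\Sigma\Delta$ in probability, uniformly in $b\in\mathcal N_k$. So w.h.p.\ $A(t,t;b)=1$ for all $b\in\mathcal N_k$.

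By \eqref{half}, w.h.p.\ this conclusion and \eqref{count} hold together for at least half of the values of $t$. The infimum in \eqref{goal} is then at least
\[
\tfrac12\big((c-c_0)\log k-1\big)\,w\big((\log k)^{1-\kappa}\big)\asymp\frac{(\log k)^\kappa}{(\log\log k)^2},
\]
which tends to infinity.\qed

\subsubsection*{Proof of part b)}
Fix $\gamma_0<\gamma<1/2$, and let $n_k'$ be the smallest power of two that is at least $k$. Apply Lemma~\ref{L2} with $(n,\beta)=(n_k,\beta_0)$ and with $(n,\beta)=(n_k',\beta_0+\Delta_k)$. For large $k$ the two balls excluded in that lemma are disjoint. Hence $\inf_bD^{(1)}(3n_k';b)\to\infty$ in probability, and $3n_k'\le6k$.\qed

\subsection{Proof of Theorem \ref{T3}}

Let $d=\lfloor c\log n\rfloor$ and $p_k=P_k(k<\tau\le k+d)$. Let $P_\infty$ be the law with $\beta_i=\beta_0$ and $e_i=\eps_i$ for all $i$. Let $\Lambda_{k,d}$ be the log-likelihood ratio of $P_k$ to $P_\infty$ on the $\sigma$-field generated by all the regressors, by $(\eps_j)_{j\le0}$ and by $y_1,\dots,y_{k+d}$. We claim that under $P_k$ its law does not depend on $k$, and that $\Lambda_{k,d}/d\to I$ in probability.

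Under (B.5) this is the law of large numbers. Under (B.4),
\[
\Lambda_{k,d}=\sum_{i=k+1}^{k+d}\log\frac{\sigma_*^{-1}f(\eps_i\mid\eps_{i-1},\eps_{i-2},\dots)}{f(\zeta_i\mid\zeta_{i-1},\dots,\zeta_{k+1},\eps_k,\eps_{k-1},\dots)} ,
\]
and its law does not depend on $k$ by stationarity. Shift the $i$th term to time zero. As $i-k\to\infty$, the conditioning sequence in the denominator converges almost surely in $\B_1$ to $(\zeta_{-1},\zeta_{-2},\dots)$. Its norm is bounded by $\|(\zeta_{-1},\dots)\|+\|(\eps_{-1},\dots)\|$, which is square integrable. By (B.4) and dominated convergence, replacing this sequence by its limit changes the term by $o(1)$ in $L^1$. After the replacement the terms are stationary, ergodic and integrable, with mean $I$. This proves the claim and shows that $I<\infty$.

For $\eta>0$ it follows that $p_k\le\exp\{d(I+\eta)\}P_\infty(k<\tau\le k+d)+o(1)$, uniformly in $k$. Each value of $\tau$ lies in at most $d$ of the intervals $(k,k+d]$. Therefore
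\begin{equation}\label{lai}
\frac1n\sum_{k=n+1}^{2n}p_k\le\frac dn\exp\{d(I+\eta)\}\,P_\infty(\tau<\infty)+o(1).
\end{equation}
The right side tends to zero if $c(I+\eta)<1$.\qed

\subsection{Proof of Theorem \ref{T4}}

Throughout, $d=\lfloor c\log n\rfloor$ and $n<k\le2n$. All bounds are uniform in $k$.

\subsubsection*{Proof of part a)}
Define $\mathcal N_k$ and $\mathcal E_k$ as before. Lemma~\ref{L2} with $a<c_1<1$ shows that w.h.p.\ $D(k;b)\ge1/\alpha_n$ for all $b\notin\mathcal N_k$. Since $c>c(a)$ and $a<1$,
\[
\min(cJ,1)+\min(cM,1)-1=\min(cI-1,\ cJ,\ cM,\ 1)>a .
\]
So there are positive rationals $u<\min(cJ,1)$ and $v<\min(cM,1)$ with $u+v-1>a$.

Apply Lemma~\ref{L3} twice. First take $\mathcal S_1$ to be a point, the law $G$ and the kernel $F$. Then take the law $Q$, with the residual as first coordinate, and the constant kernel $\Pi$. We obtain $\psi$, $\chi$ and $\theta>0$ with
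\begin{align*}
\int\exp(\psi+\theta)\,dF&\le1,& c\big(\E\psi(\zeta_0)-\theta\big)&>u,\\
\sup_r\int\exp\{\chi(x,r)+\theta\}\,\Pi(dx)&\le1,& c\big(\E\chi(x_0,\zeta_0)-\theta\big)&>v .
\end{align*}
On $\mathcal E_k$ and for large $n$, replacing $\beta_0$ by $b\in\mathcal N_k$ changes each score by at most $\theta$, by \eqref{close}. Put $t=k+d$. By the law of large numbers, w.h.p.\ $B(t;b)=L(t,0;b)=1$ for all $b\in\mathcal N_k$. It remains to bound the two counts in $D^{(3)}$.

For $s\le k$, the products $\prod_{s-j<i\le s}\exp\{\psi(\eps_i)+\theta\}$ form a nonnegative supermartingale in $j$, starting at one. By the maximal inequality it reaches $s^u$ with probability at most $s^{-u}$. Hence
\[
\sup_{b\in\mathcal N_k}\sum_{s\le t}B(s;b)\le d+O_P(n^{1-u}).
\]
For $h\ge1$, the products $\prod_{t-j<i\le t}\exp\{\chi(x_{i-h},r_i(\beta_0))+\theta\}$ also form a supermartingale in $j$. Indeed, the residual $r_i(\beta_0)$ and all factors with index larger than $i$ are functions of the errors and of $(x_l)_{l>i-h}$, and $x_{i-h}$ is independent of these. This supermartingale reaches $t^v$ with probability at most $t^{-v}$. Hence
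\[
\sup_{b\in\mathcal N_k}\sum_{h=0}^{H_t}L(t,h;b)\le1+O_P(n^{1-v}).
\]
Consequently, for every $\eta>0$, the term of $D^{(3)}_{\psi,\chi,u,v}$ with index $t$ is w.h.p.\ at least $n^{u+v-1-\eta}$ for all $b\in\mathcal N_k$. For small $\eta$ this is of larger order than $1/\alpha_n$. Thus $\tau_{\alpha_n}\le k+d$ w.h.p., and Theorem~\ref{T1} bounds the probability of $\tau_{\alpha_n}\le k$.\qed

\subsubsection*{Proof of part b)}
Let $\tau$ be universally valid at level $\alpha_n$ and put $p_k=P_k(k<\tau\le k+d)$. At least one of the following three cases occurs.

\emph{Case $cI<1+a$.} Use \eqref{lai} with $P_\infty(\tau<\infty)\le\alpha_n$ and small $\eta$.

\emph{Case $cM<a$.} Consider the null model whose errors are independent of the regressors and distributed as $(\eps_1,\dots,\eps_k,\zeta_{k+1},\zeta_{k+2},\dots)$. On the first $k+d$ observations, the log-likelihood ratio of $P_k$ to this model is, under $P_k$, a sum of $d$ i.i.d.\ terms with mean $M$. Hence $p_k\le\exp\{d(M+\eta)\}\alpha_n+o(1)$, which tends to zero for small $\eta$.

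\emph{Case $cJ<a$.} We build null models that imitate many change times at once. Choose $\eta>0$ with $c(J+\eta)<a$, and put
\[
\pi=\exp\{-d(J+\eta)\},\qquad\mathcal R=\Big\{r\in\R^d:\ \prod_{i=1}^d\frac{dG}{dF}(r_i)\le\frac1\pi\Big\}.
\]
By the law of large numbers, $G^d(\mathcal R)\to1$. Regard $Q^d$ as a law on pairs consisting of a regressor block and a residual block. Let $Q'$ be $\pi Q^d$ restricted to the pairs whose residual block lies in $\mathcal R$. Its marginals satisfy $Q_1'\le\Pi^d$ and $Q_2'\le F^d$, and its mass $m$ is less than one. Hence
\[
\widetilde Q=Q'+(1-m)^{-1}(\Pi^d-Q_1')\otimes(F^d-Q_2')
\]
is a probability law with marginals $\Pi^d$ and $F^d$, and $\widetilde Q\ge Q'$.

Let $n$ be so large that $d\le n$, and let $\mathcal K$ be the set of $k\in(n,2n]$ in one residue class modulo $d$. Draw independent pairs $(U_k,R_k)$, $k\in\mathcal K$, from $\widetilde Q$. Form an error sequence $\tilde e$ by placing $R_k$ at the positions $k+1,\dots,k+d$. Form a word $\tilde x_1,\dots,\tilde x_{4n}$ by placing $U_k$ at the positions $4n-k+1,\dots,4n-k+d$. The regressor blocks thus appear in reverse order. Fill all other positions independently from $F$ and $\Pi$, respectively.

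For $k\in\mathcal K$ let $\mathcal D_k$ be the data set
\[
x_i=\tilde x_{4n-2k+i},\qquad y_i=x_i^T\beta_0+\tilde e_i,\qquad1\le i\le k+d .
\]
Its last $d$ regressors and errors are $(U_k,R_k)$. Apart from fillers, its first $k$ regressors involve only blocks $U_{k'}$ with $k'>k$, and its first $k$ errors involve only blocks $R_{k'}$ with $k'<k$. These three groups are independent. So the first $k$ pairs $(x_i,\tilde e_i)$ have exactly the law $(\Pi\otimes F)^k$, and they are independent of the last $d$ pairs, whose law is at least $Q'$. Therefore
\begin{equation}\label{plant}
P\big(\tau\le k+d\text{ on }\mathcal D_k\big)\ge\pi\big(p_k-G^d(\mathcal R^c)\big).
\end{equation}

Now fix any realization of $(\tilde x,\tilde e)$. Repeat the word periodically and start it at a uniformly distributed phase. This gives stationary regressors, which together with the deterministic errors $\tilde e$ form a null model satisfying (A.1) and (A.2). By universal validity, at most $4n\alpha_n$ of the $4n$ phases lead to an alarm. The data sets $\mathcal D_k$ belong to the distinct phases $4n-2k$. Averaging over the realizations shows that the left sides of \eqref{plant} sum over $\mathcal K$ to at most $4n\alpha_n$. Summing over the $d$ residue classes gives
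\[
\frac1n\sum_{k=n+1}^{2n}p_k\le\frac{4d\,\alpha_n}{\pi}+G^d(\mathcal R^c)\le n^{c(J+\eta)-a+o(1)}+o(1)\to0 .
\]
This proves part b).\qed

\subsubsection*{Proof of part c)}
Suppose that $\tau=T$ on some data set $(x_i,y_i)_{i\le T}$. Take $\beta_0=0$ and deterministic errors with $e_i=y_i$ for $i\le T$. As regressors take the periodic extension of $x_1,\dots,x_T$ with a uniform phase. This null model produces the given data with probability at least $1/T$, so $1/T\le\alpha$.\qed

\end{document}
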